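\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\setE}{\mathbb{E}}
\newcommand{\setP}{\mathbb{P}}
\newcommand{\setL}{\mathbb{L}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mSigma}{\boldsymbol{\Sigma}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vell}{\boldsymbol{\ell}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trace}{\mathrm{tr}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
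\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Signed Graph Learning: An Elementary Proof of the Estimation Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signed graphs record both agreement and opposition among the variables of a dataset, and they often have to be inferred from signals observed on their nodes. Karaaslanli, Banerjee, Maiti and Aviyente study an estimator that minimizes total variation with respect to the net Laplacian, and they bound its Frobenius error for sub-Gaussian signals. Their proof combines strong convexity with a spectral norm concentration theorem for sample covariance matrices. In this paper, we give a short proof that uses neither tool and starts from the definition of the sub-Gaussian norm. A one-sided scalar tail bound controls the total variation, and the signs of the Laplacian entries reduce the rest to a difference of two squares. The bound is obtained in full, with explicit constants. The same argument shows that, with probability at least $1-1/(2n)$, the sampling term for $n$ nodes and $m$ signals can be reduced from order $n/\sqrt{m}$ to order $\sqrt{n\log n/m}$.
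\end{abstract}

\section{Introduction}
\label{sec:introduction}
Graphs are a standard model for dependencies among measured variables, but in many applications only the measurements are available. Graph learning estimates the missing edges from these data. A common principle is to look for a graph on which the observed signals are smooth \cite{dong2016learning, kalofolias2016learn}. When interactions can be of opposite kinds, as with activation and inhibition between genes, the estimate must also attach a sign to each edge.

Several smoothness-based methods address this signed problem. In \cite{matz2020learning}, variation is measured with the signed Laplacian. In \cite{karaaslanli2022scsgl}, the positive and negative edges are represented by two unsigned Laplacians, and \cite{fong2024efficient} develops a convex formulation in terms of the adjacency matrix. Karaaslanli \emph{et al.} \cite{karaaslanli2025signed} derive the two-Laplacian estimator from the net Laplacian and compute it with the alternating direction method of multipliers (ADMM). Their main statistical result, \cite[Theorem~2]{karaaslanli2025signed}, bounds the estimation error by a sampling term plus a regularization term. Related bounds for jointly learned unsigned graphs appear in \cite{zhang2023silos, banerjee2025cohub}.

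The proof in \cite{karaaslanli2025signed}, which is the only one we know, expands the objective around the true Laplacians using strong convexity. It then controls the difference between the sample and true covariance matrices in spectral norm. This step is imported from random matrix theory \cite[Theorem~5.39 and Remark~5.40]{vershynin2010introduction}, where it is proved by constructing a net of up to $9^n$ points on the sphere, applying a two-sided Bernstein inequality at each point, and passing from the net to the sphere. Analyses of Laplacian-constrained likelihood estimators need less: they control one scalar for each node pair and take a union bound, as in \cite[Lemma~1]{pavez2021laplacian}; see also \cite{ying2020does}.

In this paper, we prove \cite[Theorem~2]{karaaslanli2025signed} without the expansion and without matrix concentration. We keep the starting point of \cite{karaaslanli2025signed}, which is to compare the objective at the estimate and at the truth. We borrow the pairwise distance form of total variation from \cite{kalofolias2016learn} and the union bound over pairs from \cite{pavez2021laplacian}. The scalar tail estimate, which is written out in full, is the usual moment computation behind Bernstein's inequality \cite{vershynin2010introduction}. Our contribution is to observe that the signs and traces of the Laplacians do the remaining work: it is enough to bound the size of the estimate, and an upper bound on total variation gives this at once. We also explain why the other theorem of \cite{karaaslanli2025signed}, on the convergence of ADMM, cannot be proved as stated.

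\section{Background}
\label{sec:background}

\subsection{Notations}
Vectors and matrices are set in bold. We write $\ones$ for the vector of ones, $\ve_i$ for the $i$th standard basis vector and $\mI$ for the identity matrix. The trace and the Frobenius norm are $\trace(\cdot)$ and $\norm{\cdot}_F$. Logarithms are natural.

\subsection{Graphs}
An unsigned graph on $n$ nodes has a symmetric adjacency matrix $\mA$ with zero diagonal and entries $w_{ij}\geq 0$. Its Laplacian $\mL=\diag(\mA\ones)-\mA$ is nonnegative on the diagonal and nonpositive elsewhere. Let $\setL_n$ be the set of such Laplacians with trace $2n$. Every $\mL\in\setL_n$ satisfies
\begin{align}
\label{eq:trace}
2\sum_{i<j}w_{ij}=2n=\trace(\mL)\leq\sqrt{n}\,\norm{\mL}_F,
\end{align}
where the last step is the Cauchy--Schwarz inequality on the diagonal.

\subsection{Graph Signals}
Let the signals $\vx_1,\dots,\vx_m\in\setR^n$ be the columns of $\mX$, and let $d_{ij}=\frac1m\sum_{k=1}^m(X_{ik}-X_{jk})^2$ be the mean squared difference between nodes $i$ and $j$. The average total variation of the signals on a graph with Laplacian $\mL$ is \cite{kalofolias2016learn}
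\begin{align}
\label{eq:variation}
q(\mL)=\frac1m\trace(\mX^\top\mL\mX)=\sum_{i<j}w_{ij}d_{ij}\geq0.
\end{align}

\section{Signed Graph Learning}
\label{sec:method}

\subsection{The Estimator}
A signed graph on $n\geq3$ nodes is described by the Laplacians $\mL^+$ and $\mL^-$ of its positive and negative edges. Its net Laplacian is $\mL^+-\mL^-$. For $\alpha_1,\alpha_2>0$, the objective of \cite{karaaslanli2022scsgl, karaaslanli2025signed}, divided by $m$, is
\begin{align*}
\phi(\mL^+,\mL^-)={}&q(\mL^+)-q(\mL^-)\\
&+\frac{\alpha_1}{m}\norm{\mL^+}_F^2+\frac{\alpha_2}{m}\norm{\mL^-}_F^2,
\end{align*}
and the graph is estimated from the problem
\begin{align}
\label{eq:problem}
\begin{aligned}
\minimize_{\mL^+,\mL^-\in\setL_n}\quad&\phi(\mL^+,\mL^-)\\
\textrm{s.t.}\quad&L^+_{ij}L^-_{ij}=0\quad\forall i\neq j.
\end{aligned}
\end{align}

\subsection{Optimization}
\label{ssec:optimization}
The ADMM iteration of \cite{karaaslanli2025signed} is needed only in Section~\ref{ssec:convergence}. Its variables are vectors indexed by node pairs: the off-diagonal entries $\vell^\pm$ of $\mL^\pm$, their copies $\vz^\pm$, and the multipliers $\vy^\pm$ of the constraints $\vz^\pm=\vell^\pm$. Let $\vk$ have entries $-md_{ij}$, let $\mQ$ be the $0/1$ node--edge incidence matrix of the complete graph, and let $\Pi$ be the orthogonal projection onto $\{\vell:\ones^\top\vell=-n\}$. Given $\rho>0$, put $\mW^+=[(4\alpha_1+\rho)\mI+2\alpha_1\mQ^\top\mQ]^{-1}$, and define $\mW^-$ likewise with $\alpha_2$.

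The iteration starts with $\vell^\pm$ and $\vy^\pm$ equal to zero. Each round first obtains $\vz^\pm$ from $\vv^\pm=\vell^\pm-\vy^\pm/\rho$, one coordinate at a time. The smaller of the two entries is kept if it is negative, with ties going to $\vv^-$, and entries that are not kept are set to zero. The round ends with
\begin{align*}
\vell^\pm&\gets\Pi\big(\mW^\pm(\rho\vz^\pm+\vy^\pm\mp\vk)\big),\\
\vy^\pm&\gets\vy^\pm+\rho(\vz^\pm-\vell^\pm).
\end{align*}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Estimation Error Bound}
Denote the estimated pair by $(\widehat{\mL}^+,\widehat{\mL}^-)$ and the true pair by $(\mL_0^+,\mL_0^-)$. Let $\widehat{\mL}$ and $\mL_0$ be the block diagonal matrices formed from these pairs. We work under the three assumptions of \cite{karaaslanli2025signed}:
\begin{enumerate}
\item[(A1)] The estimate solves \eqref{eq:problem} restricted to a neighborhood of the true pair, so that
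\begin{align}
\label{eq:comparison}
\phi(\widehat{\mL}^+,\widehat{\mL}^-)\leq\phi(\mL_0^+,\mL_0^-).
\end{align}
\item[(A2)] The signals are independent sub-Gaussian vectors with mean zero and covariance $\mSigma_0$. We write $K=\max_k\norm{\vx_k}_{\psi_2}>0$; see Definition~\ref{def:sub-gaussian}.
\item[(A3)] The true Laplacians belong to $\setL_n$, and each has Frobenius norm at most $M$.
\end{enumerate}
Here, as in \cite[Appendix~B]{karaaslanli2025signed}, optimality enters only through \eqref{eq:comparison}. Independence appears there as a hypothesis of the covariance lemma.

\begin{theorem}
\label{thm:error}
Assume (A1)--(A3), and set $C=8eK^2$, $\alpha_m=\min\{\alpha_1,\alpha_2\}/m$ and $\tilde{\alpha}_m=\max\{\alpha_1,\alpha_2\}/m$. For every $0<t\leq m$, with probability at least $1-\binom n2e^{-3t/2}$,
\begin{align}
\label{eq:general}
\norm{\widehat{\mL}-\mL_0}_F\leq\frac{C\sqrt{nt}}{\alpha_m\sqrt m}+\frac{\norm{\mSigma_0}_F}{\alpha_m}+2M\sqrt{\frac{\tilde{\alpha}_m}{\alpha_m}}.
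\end{align}
In particular, if $m\geq n$ and $C_1=C+1$, then with probability at least $1-2e^{-n}$,
\begin{align}
\label{eq:original}
\norm{\widehat{\mL}-\mL_0}_F\leq\frac{C_1n}{\alpha_m\sqrt m}+\frac{\norm{\mSigma_0}_F+2\tilde{\alpha}_mM}{\alpha_m}.
\end{align}
\end{theorem}

Appendix~\ref{appdx:error} contains the proof. The statement of \cite[Theorem~2]{karaaslanli2025signed} is that \eqref{eq:original} holds with probability at least $1-2e^{-cn}$ whenever $m>C_1^2n$, for some positive $C$ and $c$ depending only on $K$. Since $C_1>1$, Theorem~\ref{thm:error} contains this statement, with $c=1$.

Other values of $t$ trade confidence for a smaller sampling term. With $t=2\log n$, only $m\geq2\log n$ signals are required, the failure probability is at most $1/(2n)$, and the first term of \eqref{eq:general} is $C\alpha_m^{-1}\sqrt{2n\log n/m}$. Neither \eqref{eq:general} nor \eqref{eq:original} implies consistency, whatever the regularization parameters, because both right-hand sides are at least $2M\geq4\sqrt n$.

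\begin{remark}
The new argument also supplies a constant that the last step of \cite[Appendix~B]{karaaslanli2025signed} does not justify. Let $a$ and $b$ be the Frobenius errors of the two blocks, and let $D$ be the right-hand side of \eqref{eq:original}. If $\alpha_1=\alpha_2$ and $\norm{\mL_0^\pm}_F=M$, the inequality reached there is $a^2+b^2\leq D(a+b)$. This allows $a=b=D$, so it bounds the total error $\sqrt{a^2+b^2}$ only by $\sqrt2D$. Theorem~\ref{thm:error} gives the stated bound $D$.
\end{remark}

\subsection{Convergence of the Algorithm}
\label{ssec:convergence}
Like its counterpart in \cite{karaaslanli2025signed}, Theorem~\ref{thm:error} concerns minimizers and does not depend on how they are computed. Separately, \cite[Theorem~1]{karaaslanli2025signed} asserts that, for large $\rho$, the ADMM iterates have limit points and that these are stationary for the augmented Lagrangian. It places no condition on the data, and the following example, verified in Appendix~\ref{appdx:admm}, shows that it fails in this generality.

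\begin{proposition}
\label{prop:admm}
Let $\mX=\mI$. For all $\alpha_1,\alpha_2,\rho>0$, no limit point of the iteration in Section~\ref{ssec:optimization} satisfies both $\vz^+=\vell^+$ and $\vz^-=\vell^-$. Hence none is a stationary point of the augmented Lagrangian.
\end{proposition}

The argument in \cite{karaaslanli2025signed} appeals to \cite{wang2019global}, which requires the objective of the last updated block to be Lipschitz differentiable. Here that objective contains the indicator of a hyperplane. The example relies on exact symmetry, and we make no claim about generic data.

\section{Conclusions}
In this paper, we gave a self-contained proof of the estimation error bound for signed graph learning with the net Laplacian. Randomness enters only through the upper tails of the pairwise distances between nodes, and the rest follows from the signs and traces of Laplacians. The proof shows that the bound is a consequence of a bound on the norm of the estimate. This explains why it needs no relation between the signal covariance and the true graph, and why it does not vanish as the number of signals grows.

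\appendices

\section{Proof of Theorem \ref{thm:error}}
\label{appdx:error}
We use the sub-Gaussian norm of \cite{vershynin2010introduction}, which is the one adopted in \cite{karaaslanli2025signed}.

\begin{definition}[Sub-Gaussian Norm]
\label{def:sub-gaussian}
For a random vector $\vx$, $\norm{\vx}_{\psi_2}$ is the supremum of $r^{-1/2}(\setE|\vu^\top\vx|^r)^{1/r}$ over all unit vectors $\vu$ and all $r\geq1$. The vector is sub-Gaussian if this supremum is finite.
\end{definition}

\noindent\textit{Step 1 -- Total variation:} Put $\lambda=\sqrt{t/m}\leq1$. Fix $i<j$ and let $Y_k=(X_{ik}-X_{jk})^2/C$. For an integer $p\geq1$, Definition~\ref{def:sub-gaussian} with $\vu=(\ve_i-\ve_j)/\sqrt2$ and $r=2p$ gives
\begin{align*}
\setE Y_k^p\leq\Big(\frac{4pK^2}{C}\Big)^p=\Big(\frac{p}{2e}\Big)^p\leq\frac{p!}{2^p}.
\end{align*}
Summing the exponential series, we get
\begin{align*}
\setE e^{\lambda Y_k}\leq1+\lambda\setE Y_k+\lambda^2\sum_{p\geq2}2^{-p}\leq e^{\lambda\setE Y_k+\lambda^2/2}.
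\end{align*}
Since $d_{ij}=\frac Cm\sum_kY_k$, Markov's inequality and independence yield
\begin{align*}
\setP(d_{ij}>\setE d_{ij}+2C\lambda)&\leq e^{-2m\lambda^2}\prod_{k=1}^m\setE e^{\lambda(Y_k-\setE Y_k)}\\
&\leq e^{-3t/2}.
\end{align*}
Thus, with probability at least $1-\binom n2e^{-3t/2}$, we have $d_{ij}\leq\setE d_{ij}+2C\lambda$ for all pairs. We work on this event. By \eqref{eq:variation}, \eqref{eq:trace} and the Cauchy--Schwarz inequality, all $\mL\in\setL_n$ simultaneously satisfy
\begin{align}
\label{eq:q-bound}
0\leq q(\mL)\leq\trace(\mSigma_0\mL)+2C\lambda n\leq B\norm{\mL}_F,
\end{align}
where $B=\norm{\mSigma_0}_F+C\lambda\sqrt n$.

\medskip
\noindent\textit{Step 2 -- Size of the estimate:} Define
\begin{align*}
R=\big(\norm{\widehat{\mL}}_F^2+2M^2\big)^{1/2},\qquad T=2M\sqrt{\tilde{\alpha}_m/\alpha_m}.
\end{align*}
Corresponding entries of $\widehat{\mL}$ and $\mL_0$ never have opposite signs, so $\norm{\widehat{\mL}-\mL_0}_F^2\leq\norm{\widehat{\mL}}_F^2+\norm{\mL_0}_F^2\leq R^2$. Moreover,
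\begin{align*}
\alpha_m(R^2-T^2)&\leq\alpha_m\norm{\widehat{\mL}}_F^2-2\tilde{\alpha}_mM^2\\
&\leq q(\widehat{\mL}^-)+q(\mL_0^+)\\
&\leq B(R+T).
\end{align*}
The first line uses $\alpha_m\leq\tilde{\alpha}_m$. The second follows from \eqref{eq:comparison} and (A3), after the nonnegative terms $q(\widehat{\mL}^+)$ and $q(\mL_0^-)$ are discarded. The third is \eqref{eq:q-bound}, with $\norm{\widehat{\mL}^-}_F\leq R$ and $\norm{\mL_0^+}_F\leq T$. Dividing by $\alpha_m(R+T)$ gives $R\leq B/\alpha_m+T$, which proves \eqref{eq:general}.

For \eqref{eq:original}, take $t=n$ and use $C\leq C_1$ and $\sqrt{\tilde{\alpha}_m/\alpha_m}\leq\tilde{\alpha}_m/\alpha_m$. Since $n/2\leq e^{n/4}$, the failure probability is at most $\frac{n^2}{2}e^{-3n/2}\leq2e^{-n}$. \qed

\section{Proof of Proposition \ref{prop:admm}}
\label{appdx:admm}
For $\mX=\mI$ we have $\vk=-2\cdot\ones$. Also $\mQ^\top\mQ\ones=2(n-1)\ones$, so $\mW^\pm$ map multiples of $\ones$ to multiples of $\ones$. The projection $\Pi$ maps every multiple of $\ones$ to $-\frac{2}{n-1}\ones$, and the update of $\vz^\pm$ applies the same rule in each coordinate. By induction from the zero initialization, all iterates are multiples of $\ones$, and after every round
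\begin{align*}
\vell^+=\vell^-=-\frac{2}{n-1}\ones,\qquad(\vz^+)^\top\vz^-=0.
\end{align*}
These relations pass to any limit point.\footnote{The listing of Algorithm~1 in \cite{karaaslanli2025signed} differs from the accompanying text by a factor in the definition of $\vk$ and by the sign of $\vk$ in one update. The argument applies to both versions, since it only needs $\vk$ to be a multiple of $\ones$.} There $(\vell^+)^\top\vell^->0$, so $(\vz^+,\vz^-)\neq(\vell^+,\vell^-)$. The gradient of the augmented Lagrangian with respect to the multipliers is $(\vz^+-\vell^+,\vz^--\vell^-)$, which is therefore nonzero. \qed

\end{document}
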